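# Counting Edges and Detecting Cycles by Counting Connected Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CC-query to a hidden $n$-vertex graph returns the number of connected components of an induced subgraph. Black, Mazumdar, Saha and Xu determined the cost of reconstructing a graph from such queries, and asked for the cost of counting its edges or deciding its properties. We prove two classification theorems, both tight up to logarithmic factors for adaptive randomized algorithms.

On any class closed under disjoint unions and topological minors, counting edges exactly takes $O(1)$, $\tilde\Theta(n^{1/2})$, $\tilde\Theta(n^{2/3})$ or $\Theta(n^2)$ queries. The exponent is $1/2$ for bounded-degree graphs and $2/3$ for planar graphs, although reconstruction takes $\Theta(n)$ queries in both classes.

On bounded-degree graphs, deciding any property closed under disjoint unions and subgraphs takes $O(1)$, $\tilde\Theta(n^{1/2})$ or $\tilde\Theta(n)$ queries. Acyclicity, triangle-freeness and bipartiteness are examples of the three cases.

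## 1 Introduction

Many query models give access to a hidden graph $G=(V,E)$ through its induced subgraphs. On a set $S\subseteq V$, an *independent set* query reports whether $G[S]$ has an edge, and an *additive* (ADD) query reports how many edges it has. Black, Mazumdar, Saha and Xu [BMSX25] introduced the CC-query, which reports the number $\mathsf{CC}(S)$ of components of $G[S]$. They proved that reconstructing a graph with $n$ vertices and $m$ edges takes $\Theta(m\log n/\log m)$ CC-queries.

**Computing without reconstructing.** This nearly matches the bound for additive queries, so reconstruction says little about how the two oracles differ. To compare them, [BMSX25] asked how many CC-queries are needed to count the edges of a graph, that is, to simulate one additive query. They also asked whether specific properties can be decided with far fewer queries than reconstruction needs.

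Two answers follow from earlier work. A clique and a clique with one edge removed differ on a single query, so exact counting takes $\Theta(n^2)$ queries in the worst case. Also, three CC-queries tell whether any edge joins two disjoint sets, so the algorithms of [BHRRS18, AMM22] estimate $m$ within $\varepsilon m$ using $\mathrm{poly}(\log n,1/\varepsilon)$ queries.

For exact problems on sparse graphs, we know of no earlier upper bound below the cost of reconstruction, and no earlier superconstant lower bound for planar or bounded-degree graphs against adaptive algorithms.

### 1.1 Results

Algorithms are randomized and must succeed with probability $2/3$ on every input. They are adaptive unless stated otherwise. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$. Graph classes contain the one-vertex graph and are closed under isomorphism.

**Theorem 1.1 (Counting Edges).** *Let $\mathcal C$ be closed under disjoint unions and topological minors. The number of CC-queries needed to count the edges of an $n$-vertex graph in $\mathcal C$ is:*

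1. *at most $1$, if $K_3\notin\mathcal C$;*
2. *$\tilde\Theta(n^{1/2})$, if $K_3\in\mathcal C$ and $K_{2,t}\notin\mathcal C$ for some $t$;*
3. *$\tilde\Theta(n^{2/3})$, if $\mathcal C$ contains every $K_{2,t}$ but not every graph;*
4. *$\Theta(n^2)$, if $\mathcal C$ contains every graph.*

Case 2 covers outerplanar graphs and graphs of maximum degree at most $\Delta$, for any fixed $\Delta\ge2$. Case 3 covers planar graphs and graphs of treewidth at most $k$, for any fixed $k\ge2$. In both cases reconstruction takes $\Theta(n)$ queries, by [BMSX25] and by counting matchings.

Simulation in the other direction costs more. Computing $\mathsf{CC}(V)$ takes $\Omega(n/\log n)$ additive queries even when all components have at most three vertices. This follows from set disjointness [KS92], with one player supplying two sides of each potential triangle and the other supplying the third.

The upper bound in case 3 comes from a result for all graphs. Let $\beta=m-n+\mathsf{CC}(V)$ be the cycle rank. Let $\alpha$ be the degeneracy, the largest minimum degree of a subgraph.

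**Theorem 1.2 (Arbitrary Graphs).** *With no prior knowledge of $G$, and with probability at least $2/3$:*

1. *$m$ can be computed using $O(1+(\alpha\beta)^{2/3}\log(\beta+2))$ CC-queries;*
2. *$m$ and $\beta$ can be estimated within $\pm\varepsilon\beta$ using $O(\varepsilon^{-3}\log^2n)$ non-adaptive CC-queries.*

The error in part 2 scales with the number of independent cycles, which can be much smaller than $m$.

To state our result on properties, let $r(S)=|S|-\mathsf{CC}(S)$. Möbius inversion gives unique integers $c_A=c_A(G)$ such that
$$r(S)=\sum_{A\subseteq S}c_A\qquad\text{for all }S\subseteq V.\tag{1}$$
Call a property *arithmetic* if there are integers $g_3,\dots,g_k\ge0$, not all equal to $1$, such that $G$ has the property exactly when $g_{|A|}$ divides $c_A(G)$ for all $A$ with $3\le|A|\le k$. Here $0$ divides only $0$. Taking every $g_j=0$ gives the property of having girth greater than $k$.

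**Theorem 1.3 (Deciding Properties).** *Let $\mathcal P$ be closed under disjoint unions and subgraphs. For every sufficiently large constant $\Delta$, the number of CC-queries needed to decide $\mathcal P$ on $n$-vertex graphs of maximum degree at most $\Delta$ is:*

1. *$O(1)$, if $\mathcal P$ is the class of edgeless graphs, of forests, or of all graphs;*
2. *$\tilde\Theta(n^{1/2})$, if $\mathcal P$ is arithmetic;*
3. *between $\Omega(n/\log n)$ and $O(n)$ otherwise.*

*Case 1 needs no degree bound.*

These are exact decision problems, with no promise of being far from $\mathcal P$. In particular, a constant number of queries detects a single cycle in any graph. Bipartiteness, planarity and 3-colorability fall in case 3, and are within a logarithmic factor of reconstruction.

**Paper Overview.** Section 2 gives the cycle test, and Section 3 uses it to prove Theorem 1.2. Section 4 contains the $\tilde O(\sqrt n)$ algorithm and Section 5 the lower bounds. Section 6 proves the two classifications.

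### 1.2 Other Related Works

On disjoint unions of cliques, CC-queries are the rank queries of [CL24]. An oracle returning the components themselves is studied in [HP25]. Expansions of the component count in subgraph counts appear in statistics [Fra78, KW20]. Möbius transforms are used to learn hypergraphs from cut queries in [CL26].

A polynomial of degree $d$ with $s$ monomials can be learned from $O(sd\log n)$ Boolean evaluations [EKPR26]. For fixed $d$, our Lemma 4.2 finds its coefficient sums in each degree from $\tilde O(\sqrt s)$ evaluations.

From [BMSX25] we take the observation that CC-queries count edges in forests, and the two pairs of graphs behind their lower bounds. Section 5.2 uses the Hellinger method of [BJKS04], combined with a Hilbert-space inequality in the manner of [JW09, AJP10]. Section 5.3 adapts the discrepancy bound for inner product [CG88].

## 2 Preliminaries

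Logarithms are to base 2, and $y_+=\max(y,0)$. We regard a query as returning $r(S)$. Let $e(S)$ be the number of edges of $G[S]$. Then $\beta(S)=e(S)-r(S)$ is the dimension of the binary cycle space $Z(S)$ of $G[S]$. We write $V(p)$ for a set containing each vertex independently with probability $p$.

Let $x^A$ be the function $S\mapsto\mathbf 1[A\subseteq S]$. Then (1) expresses $r$ as the multilinear polynomial $\sum_Ac_Ax^A$. Put $\sigma_j(G)=\sum_{|A|=j}c_A$. Call $A$ *solid* if $G[A]$ is a single edge or is 2-connected.

**Fact 2.1.** *The coefficient $c_A$ depends only on $G[A]$, and vanishes unless $A$ is solid. If $G$ has exactly one cycle, with vertex set $A$, then $r=e-x^A$. Moreover, $\sigma_2=m$, and $-\sigma_3$ is the number of triangles.*

*Proof.* We have $c_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}r(B)$, which is zero for $|A|\le1$. A larger set that is not solid is the union of two proper subsets $A_1,A_2$ that share at most one vertex and together induce all its edges. Then $r(S)=r(S\cap A_1)+r(S\cap A_2)$ for $S\subseteq A$, so $c_A=0$. The other statements follow from $r=e-\beta$. ∎

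We also use the standard fact that a nonzero multilinear polynomial of degree $k$, over $\mathbb Z$ or $\mathbb Z_g$, is nonzero at a random Boolean point with probability at least $2^{-k}$. To see this, fix all variables outside a monomial of top degree. The restriction remains nonzero.

Finally, by Mader's theorem [Mad67], graphs with no subdivision of a fixed graph have bounded degeneracy.

### 2.1 Useful Subroutines

For any partition $S=S_1\cup\dots\cup S_4$,
$$e(S)=\sum_{i<j}e(S_i\cup S_j)-2\sum_ie(S_i).\tag{2}$$
The *defect* of the partition is the amount by which $r$ violates this identity:
$$D=\sum_{i<j}r(S_i\cup S_j)-2\sum_ir(S_i)-r(S).$$
It takes eleven queries to compute. The next lemma shows that the contributions of different cycles cannot cancel.

**Lemma 2.2 (Cycle Test).** *Every partition satisfies $0\le D\le\beta(S)$. If $G[S]$ has a cycle, a uniformly random partition has $D>0$ with probability at least $3/32$.*

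*Proof.* By (2),
$$D=\beta(S)-\sum_{i<j}\beta(S_i\cup S_j)+2\sum_i\beta(S_i).\tag{3}$$
Let $Z'=\sum_{i<j}Z(S_i\cup S_j)\subseteq Z(S)$. Project $Z'$ onto the edges joining different parts. The kernel is $\bigoplus_iZ(S_i)$. The image of $Z(S_i\cup S_j)$ has dimension $\beta(S_i\cup S_j)-\beta(S_i)-\beta(S_j)$, and these six images have disjoint supports. Hence
$$\dim Z'=\sum_{i<j}\beta(S_i\cup S_j)-2\sum_i\beta(S_i),$$
so $D=\dim(Z(S)/Z')$. This proves the first claim.

Every element of $Z'$ has an even number of edges between $S_1$ and $S_2$. It therefore suffices that some cycle has an odd number. Fix a cycle and consecutive vertices $a,b,c$ on it, and assign all vertices except $b$. With probability $3/8$, exactly one of $a,c$ is in $S_1$. In that case, placing $b$ in $S_2$ and placing it in $S_3$ give opposite parities. ∎

Now repeatedly delete a vertex of minimum degree from $G$. Let $N^+(v)$ be the neighborhood of $v$ when it is deleted, and let $d_v=|N^+(v)|\le\alpha$. Restoring the vertices of $S$ in reverse order shows that
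$$\beta(S)\le\sum_{v\in S}\bigl(|N^+(v)\cap S|-1\bigr)_+.\tag{4}$$

**Lemma 2.3 (Cycles in a Sample).** *We have $\sum_v(d_v-1)_+\le2\beta$ and $\mathbf E\,\beta(V(p))\le\alpha\beta p^3$. If $\beta\ge1$, then $\alpha^2\le4\beta$.*

*Proof.* During the deletions, track twice the cycle rank minus the number of components containing a cycle. This potential starts at most $2\beta$ and ends at $0$. It does not change when $d_v\le1$.

Suppose $d_v=d\ge2$, so that the current graph has minimum degree at least $2$. If deleting $v$ splits its component into $k$ pieces, the cycle rank falls by $d-k$. At least $2k-d$ pieces are joined to $v$ by a single edge. Such a piece has no isolated vertex and at most one leaf, so it contains a cycle. The potential therefore falls by at least $2(d-k)+(2k-d-1)=d-1$. This proves the first claim.

By (4), $\mathbf E\,\beta(V(p))\le p^3\sum_v\binom{d_v}2\le\alpha\beta p^3$.

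If $\beta\ge1$, then $\alpha\ge2$. A connected subgraph of minimum degree $\alpha$ has $s\ge\alpha+1$ vertices, and its cycle rank is at least $s\alpha/2-s+1\ge\binom\alpha2\ge\alpha^2/4$. ∎

## 3 Algorithms for Arbitrary Graphs

### 3.1 Exact Counting

We refine a random partition wherever the cycle test shows that $r$ and $e$ disagree.

*Proof of Theorem 1.2(1).* Give each vertex an independent random infinite binary label. Let $V_w$ be the set of vertices whose label starts with $w$. A *cell* is a pair $\{u,w\}$ of distinct strings of equal length. The following procedure returns $e(V_u)$, $e(V_w)$ and $e(V_u\cup V_w)$.

> **Count$(u,w)$.**
> 1. If this cell has already been processed, return its stored answer.
> 2. Test $G[V_u\cup V_w]$ for a cycle. If none is found, return the three values of $r$.
> 3. Otherwise, call Count on the six cells formed from $u0,u1,w0,w1$. Two of these calls give $e(V_u)$ and $e(V_w)$, and (2) gives $e(V_u\cup V_w)$.

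We run Count$(0,1)$. The $j$-th test repeats Lemma 2.2 $O(\log(j+1))$ times, so that it misses a cycle with probability at most $1/(20j^2)$. With probability at least $0.9$, all tests are correct, and then so is the output.

Let $X$ be the number of cells whose vertex set contains a cycle. Only these reach step 3, so at most $1+6X$ cells are processed. For strings of length $\log q$ there are at most $q^2/2$ cells, each with vertex set distributed as $V(2/q)$. By Lemma 2.3,
$$\mathbf EX\le\sum_{q=2,4,8,\dots}\frac{q^2}2\min\Bigl(1,\frac{8\alpha\beta}{q^3}\Bigr)=O\bigl((\alpha\beta)^{2/3}\bigr).$$
With probability at least $0.9$ we have $X\le10\,\mathbf EX$. The cost is $O((X+1)\log(X+2))$, and the last claim of Lemma 2.3 gives the stated bound. ∎

### 3.2 Non-Adaptive Approximate Counting

*Proof of Theorem 1.2(2).* It suffices to estimate $\beta$, since $m=\beta+r(V)$. We may assume $\varepsilon\ge1/n$, as otherwise we query all pairs.

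Let $p_i=2^{-i}$ and $b_i=p_i^{-2}\,\mathbf E\,\beta(V(p_i))$. Let $Y_i$ be $p_i^{-2}$ times the defect of a random partition of $V(p_i)$. By (3) and Lemmas 2.2 and 2.3,
$$Y_i\ge0,\qquad \mathbf EY_i=b_i-\tfrac32b_{i+1}+\tfrac12b_{i+2}\le b_i\le\alpha\beta p_i.$$
With weights $w_i=2-2^{-i}$, all terms except $b_0$ cancel:
$$\sum_{i\ge0}w_i\,\mathbf EY_i=\beta.\tag{5}$$

Put $\delta=\varepsilon/100$ and $h=\lceil\log(n/\delta)\rceil$. We output $\sum_{i\le h}w_i\bar Y_i$, where $\bar Y_i$ averages $R=\Theta(h/\delta^3)$ independent copies of $Y_i$. If $\beta=0$, the output is $0$. Assume $\beta\ge1$.

*Second moment.* For $S=V(p)$, let $X_v$ be the term of $v$ in (4), with $X_v=0$ if $v\notin S$. Only vertices with $d_v\ge2$ contribute, and their values $d_v$ sum to at most $4\beta$.

A variable $y\sim\mathrm{Bin}(d,p)$ satisfies $\mathbf E(y-1)_+^2\le p^2d^2$ and $(\mathbf Ey^2)^{1/2}\le pd+\sqrt{pd}$. Thus $\mathbf EX_v^2\le p^3d_v^2$. For $u\ne v$, conditioning on $u,v\in S$ and applying Cauchy–Schwarz gives
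$$\mathbf EX_uX_v\le p^4d_ud_v+\mathbf 1[uv\in E]\,p^{7/2}\alpha^{3/2}.$$
At most $4\beta$ edges join contributing vertices. For $p\ge\delta/\alpha$, the bound $\alpha^2\le4\beta$ now yields
$$p^{-4}\,\mathbf E\,\beta(S)^2\le16\beta^2+8\alpha^{3/2}\beta p^{-1/2}+4\alpha\beta p^{-1}\le64\beta^2/\delta.$$

*Error.* All indices with $p_i\ge\delta/\alpha$ are at most $h$. Their total contribution has variance $O(h\beta^2/(\delta R))$, so it is within $50\delta\beta$ of its mean with probability $0.9$.

The other indices contribute at most $4\delta\beta$ to (5). By Markov's inequality, they add at most $40\delta\beta$ to the output with probability $0.9$. The total error is then below $\varepsilon\beta$. ∎

## 4 Algorithm Using $\tilde O(\sqrt n)$ Queries

**Theorem 4.1.** *Fix $t$ and $j\ge2$. If $G$ has no subdivision of $K_{2,t}$, then $\sigma_j(G)$ can be computed with $\tilde O(\sqrt n)$ CC-queries. In particular, so can the numbers of edges and triangles.*

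### 4.1 Technical Overview

We need to separate the monomials of $r$ by degree without finding them. Place the vertices at random leaves of a binary tree. A set of $i$ leaves has exactly $i-1$ branching nodes, so degrees can be read off from branching patterns.

A pattern that has $W$ possible positions in the tree appears at a given position with probability about $W^{-2}$ per monomial, because each lowest branching node needs two vertices below it. With $s$ monomials, about $\min(W,s/W)\le\sqrt s$ positions are occupied. We find them by searching from the root. The sum over depth vectors resembles a sparse grid [Smo63].

The cost grows exponentially with the degree. We therefore first pass to random induced subgraphs, in which large solid sets are rare.

### 4.2 A Key Subroutine

**Lemma 4.2 (Coefficient Sums).** *There is an absolute constant $C$ with the following property, for large $n$. Let $f=\sum_Ac_Ax^A$ be an integer multilinear polynomial in at most $n$ variables, of degree at most a given $\ell\le\log n$. Let $s_k$ be its number of monomials of degree at least $k$. The sums $\sigma_i=\sum_{|A|=i}c_A$ for $i\ge2$ can be computed with probability $1-1/n$, using an expected number of Boolean evaluations at most*
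$$2^{C\ell}\log^Cn+\sum_{k=2}^{\ell}(\log n)^{Ck}\sqrt{s_k}.$$

*Proof.* By a monomial we mean a set $A$ with $c_A\neq0$. To *filter* $f$ by sets $U_1,\dots,U_a$ is to keep only the monomials that meet every $U_i$. The filtered polynomial takes $2^a$ queries to evaluate, since its value at $S$ is
$$\sum_{I\subseteq[a]}(-1)^{|I|}f\Bigl(S\setminus\bigcup_{i\in I}U_i\Bigr).$$

Give the variables independent random labels in $\{0,1\}^h$, where $h=\lceil3\log n\rceil$. They are distinct with probability at least $1-1/(2n)$. Define $V_w$ as in Section 3.1.

For $|w|<h$, say that $A$ *splits at* $w$ if it meets both $V_{w0}$ and $V_{w1}$. For a set $J$ of strings, let $\Phi_J$ be the sum of $c_A$ over the monomials that split at every $w\in J$. Filtering computes $\Phi_J$ with $4^{|J|}$ queries. When the labels are distinct, a nonempty $A$ splits at exactly $|A|-1$ strings. Hence
$$\sum_{|J|=j}\Phi_J=\sum_{i=j+1}^{\ell}\binom{i-1}{j}\sigma_i\qquad(1\le j<\ell).\tag{6}$$
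This triangular system determines the $\sigma_i$. It remains to locate the nonzero terms on its left side.

For a tuple $\mathbf w=(w_1,\dots,w_j)$ of strings of length less than $h$, let $\kappa(\mathbf w)$ be the largest degree of a monomial with at least two variables in every $V_{w_i}$. Put $\kappa(\mathbf w)=0$ if there is none. Let $L_{j,k}$ be the set of $j$-tuples with $\kappa\ge k$. If $|J|=j$ and $\Phi_J\ne0$, then every ordering of $J$ lies in $L_{j,j+1}$.

**Claim 4.3.** $\mathbf E|L_{j,k}|\le(\log n)^{O(j)}\sqrt{s_k}$ *for $j<k\le\ell$.*

*Proof.* From a tuple, keep the distinct strings $u_1,\dots,u_a$ that are not proper prefixes of other entries. No one of these is a prefix of another. Fix $a$ and their lengths $d_1,\dots,d_a$, and put $W=2^{d_1+\dots+d_a}$.

There are at most $W$ choices of these strings. For each choice, a given monomial has two variables in every $V_{u_i}$ with probability at most $\ell^{2a}W^{-2}$. So the expected number of choices witnessed by a monomial of degree at least $k$ is at most
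$$\min\bigl(W,\ s_k\ell^{2a}/W\bigr)\le\ell^a\sqrt{s_k}.$$
There are at most $jh^j$ choices of $a$ and the lengths. Each $(u_1,\dots,u_a)$ comes from at most $(jh)^j$ tuples, because every entry is a prefix of some $u_i$. ∎

**Claim 4.4.** *For $j<k$, there is a test using at most $8^k$ queries that never accepts if $\kappa(\mathbf w)<k$, and accepts with probability at least $11^{-k}$ if $\kappa(\mathbf w)=k$.*

*Proof.* Color the variables red and blue at random. Independently, partition them into $k$ random classes. Filter $f$ by these classes and by the red and blue parts of each $V_{w_i}$. Accept if the result is nonzero at a random Boolean point.

Every surviving monomial has degree between $k$ and $\kappa(\mathbf w)$, which gives the first assertion.

Suppose $\kappa(\mathbf w)=k$, with witness $A$. The sets $A\cap V_{w_i}$ have size at least two, and any two are nested or disjoint. So at least one of the $2^k$ colorings of $A$ gives each of them both colors. Also, $A$ meets all $k$ classes with probability $k!/k^k\ge e^{-k}$. If $A$ survives, the filtered polynomial is nonzero of degree $k$. The test thus accepts with probability at least $(4e)^{-k}\ge11^{-k}$. ∎

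For each $j$, we list $L_{j,k}$ in the order $k=\ell,\ell-1,\dots,j+1$, starting from $L_{j,\ell+1}=\emptyset$.

> 1. Begin by examining the tuple of empty strings. Examine each tuple at most once.
> 2. Keep an examined tuple if it was listed at stage $k+1$, or if it passes one of $\Theta(11^kh\ell)$ runs of Claim 4.4.
> 3. For each kept tuple, examine the at most $2j$ tuples obtained by appending a bit to one entry.

The set $L_{j,k}$ is closed under shortening an entry, so the search lists it unless a test fails. There are at most $\ell^22^{h\ell}$ possible pairs $(\mathbf w,k)$, so the repetitions make the total failure probability at most $1/(2n)$.

Whatever the outcomes, only members of $L_{j,k}$ are kept. The stage therefore costs $O(88^kh\ell)\cdot(1+2j|L_{j,k}|)$ queries. Finally, we evaluate $\Phi_J$ for the sets found and solve (6). Claim 4.3 gives the stated total. ∎

### 4.3 Details of the Algorithm

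**Lemma 4.5.** *Suppose $G$ has no subdivision of $K_{2,t}$. Then it has at most $m(4t)^k$ cycles of length $k$, and at most $m(8tk^2)^k$ solid sets of size $k$. For $\ell\ge2$, a solid set of size greater than $\ell$ contains a cycle longer than $\ell$ or a solid set with size in $(\ell,2\ell]$.*

*Proof.* Let $P_i$ be the maximum number of paths with $i$ internal vertices between two given vertices $u,v$. By Menger's theorem in $G-uv$, there is a set of fewer than $t$ other vertices meeting all such paths with $i\ge1$. Hence
$$P_0\le1,\qquad P_i\le t\sum_{a+b=i-1}P_aP_b.$$
The Catalan recurrence gives $P_i\le(4t)^i$. This bounds the cycles through each edge.

By ear decomposition, a solid set is built from an edge by repeatedly adding a path with distinct old ends and at least one new internal vertex. Every intermediate set is solid. To reach size $k$, there are at most $2^k$ choices for the sequence of path lengths, $k^{2k}$ for their ends, and $(4t)^k$ for the paths. This proves the second bound.

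Each added path lies on a cycle. If no cycle is longer than $\ell$, each step adds at most $\ell$ vertices, which proves the last claim. ∎

*Proof of Theorem 4.1.* Let $n$ be large, and set
$$\lambda=\log n,\qquad \ell=\lceil\lambda/\log\lambda\rceil,\qquad q=\lceil\lambda^{2C+7}\rceil,\qquad\theta=\lambda^{-2C-4}.$$
Color the vertices at random with $q$ colors. For each set $I$ of at most $j$ colors, let $G_I$ be the subgraph they induce, and apply Lemma 4.2 to its function $r$. There are $\mathrm{polylog}(n)$ such sets. Inclusion–exclusion gives
$$\sigma_j(G)=\sum_{|I|\le j}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\sigma_j(G_{I'}).$$

Each vertex lies in $G_I$ with probability at most $j/q$. By Lemma 4.5, the expected number of $k$-cycles in $G_I$ is at most $m\theta^k$ for every $k$. The same bound holds for solid $k$-sets when $k\le2\ell$. So $G_I$ has a solid set larger than $\ell$ with probability at most $4m\theta^\ell\le4m/n^4$. By Fact 2.1, with probability $1-o(1)$ all our polynomials have degree at most $\ell$.

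On this event, $s_k$ is at most the number of solid sets of $G_I$ with size in $[k,\ell]$. That number has expectation at most $2m\theta^k$. By Jensen's inequality, the expected cost of one call, counted on this event only, is at most
$$n^{o(1)}+\sum_{k\ge2}\lambda^{Ck}\sqrt{2m\theta^k}=n^{o(1)}+O(\sqrt m).$$
Mader's theorem gives $m=O(n)$. We stop the algorithm if it exceeds ten times the resulting bound on its expected cost. It succeeds with probability at least $0.9-o(1)$. ∎

## 5 Lower Bounds

### 5.1 Lower Bound for Planar Graphs

A *book* consists of two adjacent hubs and further vertices adjacent to exactly these hubs. The edge between the hubs is its *spine*. As observed in [BMSX25], deleting the spine changes a query only if the query meets the book in exactly the two hubs. We use so many books that an adaptive algorithm cannot locate most of their hubs.

**Lemma 5.1.** *Counting edges in disjoint unions of subgraphs of books requires $\Omega((n/\log n)^{2/3})$ queries.*

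*Proof.* Suppose $T\ge1$ queries suffice. Put $b=\lceil12\sqrt T\rceil$, so that $\binom b2\ge64T$. We may assume $b\le n$. Fix $s=\lfloor n/b\rfloor$ disjoint blocks of size $b$. On block $i$, place a book with an independent uniformly random spine $P_i$. Call this graph $G$, and obtain $G'$ by deleting one random spine.

Some deterministic algorithm succeeds with probability $2/3$ on the equal mixture of $G$ and $G'$. Its transcripts on $G$ and $G'$ must differ with probability at least $1/3$.

Let $\Pi$ be the transcript on $G$. Let $\gamma_i$ be the probability that one of its queries meets block $i$ in exactly $P_i$. Then $\sum_i\gamma_i\ge s/3$. The transcript determines a list of at most $T$ pairs that contains $P_i$ with probability $\gamma_i$. Therefore
$$H(P_i\mid\Pi)\le1+\gamma_i\log T+(1-\gamma_i)\log\tbinom b2,$$
and $I(P_i;\Pi)\ge6\gamma_i-1$. Since the spines are independent,
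$$T\log(n+1)\ge\sum_iI(P_i;\Pi)\ge s=\Omega(n/\sqrt T).\qquad∎$$

### 5.2 Hiding a Small Graph

We next show that a random background of small components hides changes to the coefficients of $r$. Against $o(n/\log n)$ queries, it hides monomials of the kinds it contains. Against $o(\sqrt n/\log n)$ queries, a background of cycles also hides monomials of one degree lower.

**The background.** Fix a graph $F$ on $k$ vertices, and let $N=\lfloor n/(4k)\rfloor$. The *layout* is a uniformly random sequence of $2N$ disjoint ordered $k$-tuples of distinct vertices. Let $U$ be the set of unused vertices, so $|U|\ge n/2$. On each tuple, place the subgraph of $F$ induced by an independent uniformly random subset of $V(F)$. Call the resulting graph $G_0$.

**Formal inputs.** Let $\Gamma$ be the additive group of maps $2^V\cup\{\star\}\to\mathbb Z_{n^2}$. A graph $H$ defines an element $[H]$, with value $r_H(S)$ at $S$ and value $|E(H)|$ at $\star$. This map is additive on vertex-disjoint graphs. We put $x^A(\star)=0$. Writing $[uv]$ for a single edge, we have
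$$[H]=\sum_{uv\in E(H)}[uv]+\sum_{|A|\ge3}c_A(H)\,x^A.\tag{7}$$

Fix a deterministic decision tree that reads $T$ coordinates of an element of $\Gamma$. A deterministic CC-query algorithm becomes such a tree once it is extended arbitrarily to impossible answers.

**Lemma 5.2.** *For every layout there is a function $\rho:\Gamma\to[0,\infty)$ with the following properties.*

1. *$\rho(-z)=\rho(z)$ and $\rho(z+z')\le\rho(z)+\rho(z')$.*
2. *Given the layout, the tree's answer sequences on $[G_0]$ and $[G_0]+z$ are within total variation distance $\sqrt2\,\rho(z)$.*
3. *If the $\xi_i$ are independent and uniform in $\{-1,0,1\}$, then $\mathbf E\,\rho(\sum_i\xi_iz_i)^2\le\sum_i\rho(z_i)^2$.*
4. *$\rho^2$ is a convex combination of functions $\Gamma\to[0,2]$, each depending on at most $T$ coordinates.*
5. *Let $H$ be a fixed induced subgraph of $F$, placed on a random $k$-tuple of distinct vertices of $U$. Averaging also over the layout, $\mathbf E\,\rho([H])^2=O(T\log n/n)$.*

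*Proof.* Write $[G_0]=Z_1+Z_2$, where the summands come from the first and last $N$ tuples. They are independent given the layout. For $a,b\in\Gamma$, run the tree on $(Z_1+a)+(Z_2-b)$, and record the values of both summands at each query.

A record $\pi$ determines its $T$ queries. It occurs exactly when both summands take the recorded values there. Its probability therefore factors as $f_\pi(a)^2g_\pi(b)^2$, where $f_\pi,g_\pi\ge0$ depend only on those $T$ coordinates. Let $\psi(a,b)$ be the unit vector $(f_\pi(a)g_\pi(b))_\pi$. With $a$ uniform in $\Gamma$, define
$$\rho(z)^2=\mathbf E_a\|\psi(a+z,a+z)-\psi(a,a)\|^2.$$

*Property 1* follows from the triangle inequality and the translation invariance of $a$.

*Property 2.* The inequality $g_\pi(b)^2+g_\pi(b')^2\ge2g_\pi(b)g_\pi(b')$ gives
$$\langle\psi(a,b),\psi(a',b)\rangle+\langle\psi(a,b'),\psi(a',b')\rangle\ge2\langle\psi(a,b),\psi(a',b')\rangle.$$
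As these are unit vectors, $\|\psi(a,b)-\psi(a',b)\|^2\le2\|\psi(a,b)-\psi(a',b')\|^2$. Take $b=a$ and $a'=b'=a+z$. The left side then compares runs on $[G_0]$ and $[G_0]+z$. Total variation distance is at most the Euclidean distance between the square roots of the distributions, so averaging over $a$ proves the claim.

*Property 3.* By Parseval's identity, $\rho(z)^2=\sum_\chi\nu_\chi(1-\operatorname{Re}\chi(z))$, where $\chi$ ranges over the characters of $\Gamma$ and $\nu_\chi\ge0$. Put $t_i=\mathbf E\chi(\xi_iz_i)=(1+2\operatorname{Re}\chi(z_i))/3\in[-1,1]$. Then
$$1-\prod_it_i\le\sum_i(1-t_i)\le\sum_i(1-\operatorname{Re}\chi(z_i)).$$
Multiply by $\nu_\chi$ and sum.

*Property 4.* The numbers $\mu_\pi=\mathbf E_a\psi_\pi(a,a)^2$ sum to $1$. Since $\psi_\pi\ge0$, the contribution of $\pi$ to $\rho(z)^2$ lies in $[0,2\mu_\pi]$. It depends only on the values of $z$ at the queries of $\pi$.

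*Property 5.* Add the new tuple to the first group, and give it its own random subset of $V(F)$. Condition on $a$ and on all $2N+1$ tuples. The $N+1$ subsets of the first group are independent, and the record has entropy $O(T\log n)$. Their mutual informations with the record thus sum to $O(T\log n)$. By symmetry, the new tuple's term has expectation $O(T\log n/n)$.

This term is the average, over the $2^k$ subsets, of the relative entropy between the conditional and unconditional laws of the record. Relative entropy is at least the squared distance between square roots. Comparing the subset that gives $H$ with the empty subset, we obtain
$$\mathbf E\|\psi(a+[H],a)-\psi(a,a)\|^2=O(T\log n/n).$$
Adding the tuple to the second group instead gives the same bound for $\mathbf E\|\psi(a,a-[H])-\psi(a,a)\|^2$. Replace $a$ by $a+[H]$ in this second bound and apply the triangle inequality. ∎

Now let $n\to\infty$ through any infinite set, with one tree for each $n$. Consider a random $z\in\Gamma$ that is independent of $G_0$ given the layout. Call it *invisible* if $\mathbf E\rho(z)^2=o(1)$.

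By property 1, a fixed integer combination of invisible elements is invisible, even if they are dependent. By property 2, adding an invisible element changes the law of the answers by $o(1)$.

**Lemma 5.3.** *Fix $j\ge2$, and let $A$ be a uniformly random $j$-subset of $U$.*

1. *Suppose $T=o(n/\log n)$. If $F$ has an edge, then $[uv]$ is invisible for a random pair $u,v$ of $U$. If $j\ge3$, then $c_B(F)\,x^A$ is invisible for every $j$-set $B\subseteq V(F)$.*
2. *Suppose $T=o(\sqrt n/\log n)$ and $F$ is the cycle $C_{j+1}$. Then $x^A$ is invisible.*

*Proof.* The claim about edges is property 5. For $|B|\ge3$, Möbius inversion of (7) gives
$$c_B(F)\,x^B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\,\bigl[F[B']\bigr].$$
Placing $F$ at random in $U$, properties 1 and 5 yield
$$\mathbf E\,\rho\bigl(c_B(F)\,x^A\bigr)^2=O(T\log n/n).\tag{8}$$
This proves part 1.

For part 2, let $K=\lfloor\sqrt n\rfloor$. Choose a random $(j-1)$-set $B\subseteq U$ and random distinct vertices $v_1,\dots,v_K\in U\setminus B$. Put $A_i=B\cup\{v_i\}$. With $\xi_1,\dots,\xi_K$ as in property 3, define
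$$z_i=\sum_{l=1}^K\xi_l\,x^{A_i\cup\{v_l\}}.$$
The term $l=i$ is $\xi_ix^{A_i}$. Every other term involves a uniformly random $(j+1)$-subset of $U$. The top coefficient of $C_{j+1}$ is $-1$, so property 3 and (8), applied in degree $j+1$, give
$$\mathbf E\,\rho(z_i-\xi_ix^{A_i})^2=O(KT\log n/n)=o(1).\tag{9}$$

We claim that the subtracted $\xi_i$ can be replaced by an independent copy $\xi'$. Fix the layout, $B$ and the $v_l$. Fix also one function $\varphi$ from property 4. For each set $S$ on which $\varphi$ depends,
$$z_i(S)=\mathbf 1[A_i\subseteq S]\sum_{l:\,v_l\in S}\xi_l,$$
and $z_i(\star)=0$. Let $Y$ be the list of these at most $T$ sums. It does not depend on $i$, and $\varphi(z_i-yx^{A_i})$ is a function of $(i,Y,y)$.

The list $Y$ has at most $(2K+1)^T$ values. Since the $\xi_i$ are independent, $\sum_iI(\xi_i;Y)\le T\log(2K+1)$. By Pinsker's inequality, the total variation distance between $(Y,\xi_i)$ and $(Y,\xi')$ is $O(\sqrt{T\log n/K})=o(1)$ on average over $i$.

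This bound is uniform in $\varphi$, which takes values in $[0,2]$. So for uniformly random $i$, (9) implies $\mathbf E\rho(z_i-\xi'x^{A_i})^2=o(1)$. Conditioning on $\xi'=0$ and on $\xi'=1$ shows that $z_i$ and $z_i-x^{A_i}$ are invisible. Hence so is their difference $x^{A_i}$. ∎

### 5.3 Lower Bound for Long Cycles

**Lemma 5.4.** *Fix $d\ge2$. Suppose $G$ has maximum degree at most $3$ and exactly one cycle, of length $L\ge n/2$. Deciding whether $L\equiv2\pmod d$ requires $\Omega(n/\log n)$ queries.*

*Proof.* Let $N=\lfloor n/3\rfloor$, and choose $a,b\in\{0,1\}^N$ uniformly. For $i\in\mathbb Z_N$, take vertices $s_i,u_i,v_i$ and three edges:

- $s_iu_i$ if $a_i=0$, and $s_iv_i$ otherwise;
- $u_is_{i+1}$;
- $v_is_{i+1}$ if $b_i=0$, and $v_iu_i$ otherwise.

The graph has one cycle, whose segment from $s_i$ to $s_{i+1}$ has length $2+a_ib_i$. Thus $L=2N+\sum_ia_ib_i$.

On a query $S$, reveal the number of edges of the first kind in $S$, the number of other edges in $S$, and the first segment not contained in $S$, if there is one. These determine $r(S)$. A deterministic algorithm with $T$ queries has at most $(n+1)^{3T}$ such transcripts. The indicator of a transcript $\tau$ has the form $f(a)g(b)\prod_ih_i(a_i,b_i)$, with all factors in $\{0,1\}$.

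Let $\omega\ne1$ be a $d$-th root of unity, and let $M_i$ be the $2\times2$ matrix $(h_i(y,y')\omega^{yy'})_{y,y'}$. Its operator norm is less than $2$, since it has a zero entry or has rank two. There are finitely many such matrices, so $\|M_i\|\le2\gamma$ for some $\gamma=\gamma(d)<1$. Therefore
$$\bigl|\mathbf E[\omega^L\mathbf 1_\tau]\bigr|\le4^{-N}\|f\|_2\|g\|_2\prod_i\|M_i\|\le\gamma^N.$$
If $T=o(n/\log n)$, these bounds sum to $o(1)$ over all $\tau$. By Fourier inversion, $L\bmod d$ is then uniform and independent of the transcript, up to total variation distance $o(1)$. So every algorithm accepts the yes-instances and the no-instances with average probabilities differing by $o(1)$. ∎

## 6 Proofs of the Classifications

### 6.1 Counting Edges

*Proof of Theorem 1.1.*

*Case 1.* Every graph in $\mathcal C$ is a forest, so $m=r(V)$.

*Case 2.* The upper bound is Theorem 4.1. For the lower bound, take $F=K_3$ in Section 5.2, so that $G_0\in\mathcal C$. Suppose a deterministic algorithm with $o(\sqrt n/\log n)$ queries counts the edges of $G_0$ with probability $2/3$. Append a final query to $\star$.

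By the two parts of Lemma 5.3, $z=[uv]-x^{\{u,v\}}$ is invisible for a random pair in $U$. But $z$ equals $1$ at $\star$ and $0$ everywhere else. The algorithm's output therefore equals the final answer with probability at least $2/3$ on $[G_0]$, and at most $1/3$ on $[G_0]+z$. This is a contradiction.

*Case 3.* Mader's theorem gives $\alpha=O(1)$ and $\beta=O(n)$, so Theorem 1.2 gives $O(n^{2/3}\log n)$ queries. Every book is a topological minor of some $K_{2,t}$, so Lemma 5.1 gives the lower bound.

*Case 4.* Querying all pairs suffices. As in [BMSX25], only the query $\{u,v\}$ distinguishes $K_n$ from $K_n-uv$. A random missing edge therefore forces $\Omega(n^2)$ queries. ∎

### 6.2 Deciding Properties

*Proof of Theorem 1.3.* We use the following consequence of Section 5.2 twice. Let $F\in\mathcal P$, and place a fixed graph $H\notin\mathcal P$ at random in $U$. Then $G_0\in\mathcal P$ and $G_0\cup H\notin\mathcal P$. If $[H]$ is invisible for every tree of depth $T$, then $T$ queries cannot decide $\mathcal P$.

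*Case 1.* One query recognizes edgeless graphs. A constant number of runs of Lemma 2.2 recognizes forests.

*Case 2.* For $X\subseteq V$, the number $\sigma_j(G[X])$ is the degree-$j$ part of $r$ evaluated at $X$. If $g_j$ divides all coefficients of degree $j$, it divides this number. Otherwise it fails to divide it with probability at least $2^{-j}$ over uniform $X$. Since $G$ has no subdivision of $K_{2,\Delta+1}$, a constant number of amplified calls to Theorem 4.1 decides $\mathcal P$.

For the lower bound, let $j$ be the largest index with $g_j\ne1$. By Fact 2.1, $F=C_{j+1}$ is in $\mathcal P$ and $H=C_j$ is not. By (7) and Lemma 5.3, $[H]$ is invisible when $T=o(\sqrt n/\log n)$.

*Case 3.* The upper bound follows from the reconstruction algorithm of [BMSX25], which uses $O(m\log n/\log m)$ expected queries given an upper bound $m$ on the number of edges.

For the lower bound, note that $K_2\in\mathcal P$. For each $j\ge3$, let $g_j$ be the greatest common divisor of all $c_A(G)$ with $G\in\mathcal P$ and $|A|=j$. Define
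$$\overline{\mathcal P}=\{G:\ g_{|A|}\text{ divides }c_A(G)\text{ whenever }|A|\ge3\}\supseteq\mathcal P.$$

First suppose there is a graph $H\in\overline{\mathcal P}\setminus\mathcal P$. Each $g_j$ with $j\le|V(H)|$ is an integer combination of finitely many degree-$j$ coefficients of members of $\mathcal P$. Let $F$ be the disjoint union of these members and $K_2$. By (7) and Lemma 5.3(1), $[H]$ is invisible when $T=o(n/\log n)$. This proves the bound once $\Delta$ is at least the maximum degree of $F$ and of $H$.

Now suppose $\overline{\mathcal P}=\mathcal P$. Then $\mathcal P$ contains every forest, and since we are not in case 1 it also contains a cycle. By Fact 2.1, a graph whose only cycle has length $L$ is in $\mathcal P$ exactly when $g_L=1$.

The nonempty set $\Sigma=\{L-2:g_L=1\}$ is closed under addition. To see this, glue two allowed cycles, with vertex sets $A$ and $B$, along an edge. The result has $r=e-x^A-x^B$, so it lies in $\overline{\mathcal P}=\mathcal P$. It contains a cycle of length $|A|+|B|-2$, which is therefore allowed.

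Let $d=\gcd\Sigma$. Then $\Sigma$ contains all sufficiently large multiples of $d$. If $d=1$, then $\mathcal P$ is arithmetic or contains all graphs, contrary to assumption. So $d\ge2$, and a graph with a single long cycle is in $\mathcal P$ exactly when its cycle has length $2$ modulo $d$. Lemma 5.4 completes the proof. ∎

An arithmetic property contains all long cycles, so bipartiteness is not arithmetic. The gluing argument also shows that an arithmetic property closed under subgraphs must exclude the triangle. This places planarity and 3-colorability in case 3.

## 7 Conclusion and Open Questions

Counting edges is polynomially cheaper than reconstruction in cases 2 and 3 of Theorem 1.1, and the graphs $K_{2,t}$ determine the exponent. Among the properties covered by Theorem 1.3, a polynomial saving is possible only for three classes and the arithmetic properties. Our bounds leave logarithmic gaps, and two larger questions.

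The exact bound in Theorem 1.2 is nearly tight in the worst case when $\alpha$ is a constant and when $\alpha=\Theta(\sqrt m)$. We have no matching lower bound between these extremes.

**Question 7.1 (Growing degeneracy).** What is the complexity of exact edge counting as a function of $m$ and $\alpha$?

Our lower bounds also rely on many disjoint copies of a small graph.

**Question 7.2 (Other classes).** Do further exponents occur for minor-closed classes that are not closed under disjoint unions?
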